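\documentclass[twocolumn]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\medskip\noindent{\sc Proof:}\ }{\hfill$\Box$\par\medskip}
\newenvironment{proofof}[1]{\par\medskip\noindent{\sc Proof of #1:}\ }{\hfill$\Box$\par\medskip}

\def\tr{^\top}
\def\Re{\mathbb R}
\def\one{\mathbf 1}
\def\cB{\mathcal B}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\cZ{\mathcal Z}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{\rule[.5ex]{\textwidth}{.5pt}
Near-Linear-Time Solutions to Diagonal-Plus-Low-Rank \\
P-Matrix Linear Complementarity Problems
\rule[.8ex]{\textwidth}{.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a deterministic algorithm for linear complementarity
  problems (LCPs) whose matrix $M\in\Re^{n\times n}$ is a P-matrix of
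  the form diagonal plus rank $k$.  It finds the exact solution in
  $f(k)\,n\log n$ arithmetic operations, whatever the numerical data,
  and it needs neither symmetry nor monotonicity.  So the P-matrix
  LCP, for which no polynomial algorithm is known, is fixed-parameter
  tractable in the rank.  Earlier methods for this class either
  enumerate about $n^k$ sign patterns or depend on a condition number
  that is unbounded already for $k=3$.  Our bound extends to all
  sufficient matrices of the same form, including those of Gordon's
  projective monotone LCPs.  By contrast, it is W[1]-hard to solve
  such LCPs without a hypothesis on $M$, and even to detect that the
  P-matrix hypothesis fails.
\end{abstract}

\section{Complementarity and rank}

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the linear
complementarity problem asks for $x,y\in\Re^n$ such that
\begin{equation}
\label{eq:lcp}
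y = Mx+q \qquad x,y\geq 0 \qquad x\tr y=0
\end{equation}
We call $M$ a \emph{P-matrix} if all its principal minors are
positive.  These are exactly the matrices for which~(\ref{eq:lcp}) has
a unique solution for every $q$~\cite[Thm.~3.3.7]{cps}.  Whether that
solution can be found in polynomial time is a long-standing open
question.  The answer is yes for some subclasses, such as Hessenberg
matrices~\cite{gaertner-sprecher} and \emph{monotone} matrices, those
with $z\tr Mz\geq 0$ for all $z$~\cite{kmny}.

Gordon~\cite{gordon} studied \emph{projective} monotone LCPs, in which
$M$ is the identity plus a matrix of rank $k$, and solved them to
accuracy $\epsilon$ in $O(n^{3/2}k^2\ln(1/\epsilon))$ operations.  His
model was the theory of linear equations, where this structure makes
the cost linear in $n$.  But for linear equations we don't need
monotonicity: unique solvability is enough.  We will show that the
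same is true for LCPs, up to a logarithmic factor.  Suppose we are
given a P-matrix in the form
\begin{equation}
\label{eq:form}
M=\Lambda+UV\tr \qquad U,V\in\Re^{n\times k}
\end{equation}
where $\Lambda$ is any diagonal matrix.  Then we can
solve~(\ref{eq:lcp}) exactly in $f(k)\,n\log n$ operations
(Thm.~\ref{thm:main}).

To our knowledge, no earlier bound for this class has an exponent of
$n$ that is independent of $k$.  The solution is determined by a cell
in an arrangement of $n$ hyperplanes in $\Re^{O(k)}$, so enumeration
takes $n^{O(k)}$ operations.  Interior-point methods apply to every
P-matrix, but their iteration count grows with a condition number
called the handicap~\cite{kmny}.  The best current bounds depend on
the square root of the handicap~\cite{ma-vegh-vladu}, minimized over
diagonal rescalings~\cite{enagy-vegh}, and this quantity is unbounded
even for $3\times 3$ P-matrices~\cite[Prop.~1.6]{enagy-vegh}.

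If $V=U$ and $\Lambda\geq 0$, the LCP is a convex program, and Megiddo
and Tamir~\cite{megiddo-tamir} solve it in linear time for fixed $k$.
Their method, like Megiddo's for linear
programming~\cite{megiddo-lp}, learns which side of a hyperplane
contains the solution by optimizing over that hyperplane.  A general
P-matrix LCP has no objective function, and restricting it to a
hyperplane does not give a problem of the same kind.  Sampling
methods~\cite{clarkson} don't apply directly either, since $x$ and $y$
can both have $\Omega(n)$ nonzero entries.  Our approach is to
\emph{raise} the dimension: we add a constant number of variables,
chosen so that the enlarged problem can be solved one coordinate at a
time.

We count arithmetic operations and comparisons on real numbers; bit
complexity is covered by Lemma~\ref{lem:size}.  From now on,
``constant'' and $O(\cdot)$ allow dependence on $k$ (and on a
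parameter $\gamma$, until we fix it), but not on $n$ or the data.  The
function $f$ is computable but enormous, so the result is about
complexity and does not offer a practical substitute for Gordon's
method.  Proofs omitted from the text are in the appendix.

\section{A piecewise linear equation}
\label{sec:pl}

We first dispose of the diagonal.

\begin{lemma}
\label{lem:normal}
In $O(n)$ operations, we can reduce an LCP with a P-matrix of the
form~(\ref{eq:form}) to one with $\Lambda=I$, at the cost of at most
doubling $k$.
\end{lemma}

So assume $M=I+UV\tr$.  Write $u_i,v_i\in\Re^k$ for the rows of $U$
and $V$, let $\ell_i(w)=u_i\tr w-q_i$, and let $t_+=\max(t,0)$.
Define a map of $\Re^k$ by
\begin{equation}
\label{eq:F}
F(w)=w+\sum_{i=1}^n v_i\,\ell_i(w)_+
\end{equation}
We call the $n$ summands \emph{terms}.  If $F(w)=0$, then
\begin{equation}
\label{eq:recover}
x=(Uw-q)_+\qquad y=(q-Uw)_+
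\end{equation}
solve~(\ref{eq:lcp}), since $w=-V\tr x$ and so $Mx+q=x-(Uw-q)=y$.
Conversely, any solution gives a root $w=-V\tr x$.  So $F$ has exactly
one root, which we call $w^*$.

Write $G_i=v_iu_i\tr$, and for $s\in[0,1]^n$ let
\[
J(s)=I+\sum_{i=1}^n s_iG_i
\]
The difference quotients of $t_+$ lie in $[0,1]$.  So for any $w,w'$
there is an $s\in[0,1]^n$ with
\begin{equation}
\label{eq:secant}
F(w)-F(w')=J(s)(w-w')
\end{equation}
We have $\det J(s)=\det(I+\diag(s)UV\tr)$.  This expression is affine
in each $s_i$, and its values at $s\in\{0,1\}^n$ are the principal
minors of $M$.  Therefore $M$ is a P-matrix if and only if
\begin{equation}
\label{eq:pos}
\det J(s)>0\quad\text{for all } s\in[0,1]^n
\end{equation}
In other words, the matrices $J(s)$ form a zonotope (a Minkowski sum
of segments) that has rank-one generators and contains no singular
matrix.

Our algorithm will guess the signs of most of the $\ell_i(w^*)$.  A
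\emph{pattern} is a vector $\sigma\in\{0,1,*\}^n$.  Term $i$ is
\emph{free} if $\sigma_i=*$ and \emph{frozen} otherwise.  Another
pattern, or a vector $s\in[0,1]^n$, \emph{extends} $\sigma$ if it
agrees with $\sigma$ on the frozen terms of $\sigma$.  We get the map
$F_\sigma$ from $F$ by replacing $\ell_i(w)_+$ with
$\sigma_i\ell_i(w)$ in every frozen term.  It
satisfies~(\ref{eq:secant}) with an $s$ that extends $\sigma$.  The
pattern is \emph{correct} if $\sigma_i\ell_i(w^*)=\ell_i(w^*)_+$ for
every frozen $i$; in this case $F_\sigma(w^*)=0$.

Finally, we want the terms to have comparable influence.  Let $\cL$ be
the linear span of the matrices $G_i$, and let $D\leq k^2$ be its
dimension.  We may assume $D\geq 1$, since otherwise $F(w)-w$ is
constant.  A basis identifies $\cL$ with $\Re^D$; write $\|\cdot\|$
for the maximum norm in that basis and $\cB$ for its unit ball.  For
$\theta\in(0,1]$, say that vectors $H_1,\ldots,H_n\in\Re^D$ are
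\emph{$\theta$-spread} if
\begin{equation}
\label{eq:spread}
\|H_i\|\leq 1\ \ \forall i\qquad
\theta n\,\cB\subseteq\sum_{i=1}^n[-1,1]H_i
\end{equation}
The inclusion says that $\sum_i|\phi(H_i)|\geq\theta n\max_\cB\phi$
for every linear functional $\phi$, and each summand is at most
$\max_\cB\phi$.  So, if we replace at most $\theta n/2$ of the vectors
by zero, the list remains $\theta/2$-spread.

\begin{lemma}
\label{lem:split}
In $O(n)$ operations we can choose a basis of $\cL$, and split each
term into equal parts, so that there are at most $2^Dn$ terms in all
and their matrices $G_i$ are $\theta$-spread with $\theta=1/(D2^D)$.
\end{lemma}

Splitting changes neither $F$ nor the set of matrices $J(s)$.  We
assume it has been done, and let $n$ count the new terms; the original
$U$ and $q$ are needed again only in~(\ref{eq:recover}).

The proof of Lemma~\ref{lem:split}, like several later ones, uses a
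greedy choice of basis that goes back at least to Betke and
Henk~\cite{betke-henk}.  A \emph{spanner} of a set $X$ is a basis of
its span, drawn from $X$, in which the coefficients of every point of
$X$ have absolute values summing to at most $2^d$, where $d$ is the
dimension of the span.

\begin{lemma}
\label{lem:spanner}
We can find a spanner of a compact set $X$ by maximizing $|\phi|$ over
$X$ for $d$ linear functionals $\phi$.
\end{lemma}

\section{Nested search}
\label{sec:search}

We can't search for the root of $F$ one coordinate at a time: if we
fix some variables and drop the corresponding equations, the remaining
system may have many solutions, or none.  That strategy does work for
maps whose Jacobians have positive \emph{leading} principal minors, a
condition familiar from the theory of piecewise linear
circuits~\cite{fujisawa-kuh}.

To get an exact algorithm, we need to say how the map is evaluated.  A
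\emph{program} for a map $\Psi$ is a deterministic procedure that sees
the argument $\zeta$ only through sign queries.  In each round it
submits a batch of affine forms and learns their signs ($+$, $0$, or
$-$) at $\zeta$.  At the end it outputs an affine map whose value at
$\zeta$ is $\Psi(\zeta)$.  The program has \emph{width} $N\geq 2$ and
\emph{length} $r$ if it uses at most $r$ rounds, at most $N$ forms per
round, and $O(Nr)$ operations.  For example, $F_\sigma$ has a program
of width $O(n)$ and length 1.

\begin{lemma}
\label{lem:search}
Let $d$ be a constant, and let $\Psi:\Re^d\to\Re^d$ have a program of
width $N$ and constant length.  Let $\cS$ be a compact set of matrices
with positive leading principal minors.  Suppose that for all
$\zeta,\zeta'$ there is an $S\in\cS$ with
\[
\Psi(\zeta)-\Psi(\zeta')=S(\zeta-\zeta')
\]
Then $\Psi$ has exactly one root, and we can find it in
$N\log^{O(1)}N$ operations.
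\end{lemma}

The techniques behind this lemma are standard.  Nested binary search
has been used for contraction maps by Shellman and
Sikorski~\cite{shellman-sikorski} and by Fearnley et al.~\cite{ueopl}.
We make each level exact with Megiddo's parametric
search~\cite{megiddo-param}; Lu et al.~\cite{lu-xiao-fang} use a
similar recursion for stochastic games.  Each level roughly squares
the length of the program, so it matters that $d$ does not grow with
$n$.

\section{A result on zonotopes}
\label{sec:walk}

Adding one variable to a linear system, together with one equation,
has the effect of a rank-one change in its matrix.  So a chain of
positive leading minors corresponds to a chain of rank-one changes
that never reaches a singular matrix.  We would like such a chain to
lead from our problem to an easy one.

By~(\ref{eq:pos}), we are safe as long as we move along the generators
$G_i$ and stay inside the zonotope.  Near its boundary the matrices
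can be arbitrarily ill-conditioned, but deep in its interior we will
see that the problem is easy.  The difficulty is to get there in few
steps.  Each generator accounts for only about $1/n$ of the zonotope,
and if we start at a vertex, any longer step along a single generator
may leave the zonotope at once.

The key observation is that depth compounds.  Once we are slightly
inside, one generator can stand in for a whole cluster of nearby ones,
because the room we have already gained absorbs the error.  This lets
us take a much longer step, which gains more room.

\begin{lemma}
\label{lem:walk}
Fix $D$, $\theta$, and $\gamma\in(0,1)$.  Let
$H_1,\ldots,H_n\in\Re^D$ be $\theta$-spread, and let
$\cH=\sum_i[0,1]H_i$.  In $O(n\log n)$ operations we can find a walk
$0=P_0,P_1,\ldots,P_m$ in $\cH$, each step of which is a multiple of
some $H_i$, such that
\[
P_m+\rho\,\cB\subseteq\cH
\]
Here $m=O(1)$ and $\rho=\Omega(n^{1-\gamma})$, and both depend only on
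$n$, $D$, $\theta$, and $\gamma$.
\end{lemma}

\begin{proof}
The set $\cH$ is convex and contains $0$.  So its nonnegative
multiples are nested, and $\alpha\cH+\alpha'\cH=(\alpha+\alpha')\cH$
for $\alpha,\alpha'\geq 0$.  We build the walk in phases of $D$ steps.
After $t$ phases the whole walk will lie in $tD\cH$, and its endpoint
$P$ will satisfy
\begin{equation}
\label{eq:invariant}
P+\rho_t\cB\subseteq tD\,\cH
\end{equation}
We start from $P=0$ and $\rho_0=0$.

\emph{One phase.}  Suppose we have partitioned the list
$H_1,\ldots,H_n$ into at most $g$ groups of diameter at most $\eta$,
and chosen $\lambda>0$ with
\begin{equation}
\label{eq:lambda}
\lambda\leq\frac{\theta n}{2g}\qquad D\lambda\eta\leq\rho_t
\end{equation}
Call a group large if it has at least $\theta n/(2g)$ members.  The
other groups hold at most $\theta n/2$ vectors.  So the sum of the
segments $[-1,1]H_i$ over the large groups contains
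$\frac{\theta n}{2}\cB$.  Let $E_1,\ldots,E_D$ be a spanner of the
vectors in large groups.  That same sum is contained in
$n2^D\sum_a[-1,1]E_a$, so
\begin{equation}
\label{eq:round}
\theta\,2^{-D-1}\cB\subseteq\sum_{a=1}^D[-1,1]E_a
\end{equation}

Let $\bar E_a$ be the mean of the group containing $E_a$.  The group
has at least $\lambda$ members, so $\lambda\bar E_a\in\cH$.  For any
$c\in[0,1]^D$, write $P+\lambda\sum_ac_aE_a$ as
\[
\Big[P+\lambda\sum_ac_a(E_a-\bar E_a)\Big]+\sum_ac_a\lambda\bar E_a
\]
The bracket is within $D\lambda\eta\leq\rho_t$ of $P$, so it lies in
$tD\cH$.  Each of the last $D$ summands lies in $\cH$.  Therefore
\[
P+\lambda\sum_a[0,1]E_a\subseteq(t+1)D\,\cH
\]
We append the steps $\frac\lambda2E_1,\ldots,\frac\lambda2E_D$.  They
stay in this parallelepiped and end at its center.
By~(\ref{eq:round}), the invariant~(\ref{eq:invariant}) now holds for
$t+1$ with
\[
\rho_{t+1}=\lambda\theta\,2^{-D-2}\leq n
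\]

\emph{Choice of groups.}  In the first phase we use singletons, with
$g=n$, $\eta=0$, and $\lambda=\theta/2$.  This gives
$\rho_1=\Omega(1)$.  In later phases let
$p=\lceil(n/\rho_t)^{1/(D+1)}\rceil$, and group the vectors by cutting
the cube $\cB$ into $g=p^D$ cubes of side $\eta=2/p$.  Take the
largest $\lambda$ allowed by~(\ref{eq:lambda}):
\[
\lambda=\min\Big(\frac{\theta n}{2p^D},\ \frac{\rho_tp}{2D}\Big)
\]
Since $\rho_t\leq n$, rounding up changed $p$ by at most a factor of
2.  So both entries are $\Omega(n(\rho_t/n)^\beta)$, where
$\beta=D/(D+1)$, and
\[
\rho_{t+1}/n=\Omega\big((\rho_t/n)^{\beta}\big)
\]
Choose a constant $T$ with $\beta^{T-1}\leq\gamma$.  After $T$ phases
we have $\rho_T/n=\Omega(n^{-\gamma})$.  Dividing the walk and
$\rho_T$ by $TD$ gives the result, with $m=TD$.

In each phase we locate the vectors in the grid by binary search,
collect the groups by sorting, and apply Lemma~\ref{lem:spanner}.  The
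cost is $O(n\log n)$.
\end{proof}

\section{The algorithm}
\label{sec:alg}

We use guesses for two purposes.  Freezing a term gives us room to
walk: $F_\sigma$ uses only one slope for that term,
while~(\ref{eq:pos}) covers all slopes in $[0,1]$.  And, freezing more
terms makes the remaining nonlinearity small compared with the depth
$\rho$ that the walk reaches.

To keep the number of guesses down we use Megiddo's multidimensional
search~\cite{megiddo-lp}, amplified as in Dyer~\cite{dyer}.  We have
no oracle for its queries, so we will try all possible answers.

\begin{lemma}
\label{lem:halve}
There is a deterministic procedure that takes $N$ affine forms on
$\Re^k$, asks for the signs of at most $c_0=34^k$ affine forms, and
announces signs for at least half of its input forms, all in $O(N)$
operations.  These bounds hold for arbitrary answers.  If the answers
are the signs at a point $w$, then so are the announcements.
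\end{lemma}

To \emph{refine} a pattern, run this procedure on the forms $\ell_i$
of its free terms, once for each possible sequence of answers.  After
each run, freeze the terms that received an announcement, setting
$\sigma_i=1$ for a positive sign and $\sigma_i=0$ otherwise.  We get
at most $3^{c_0}$ patterns, each with at most half as many free terms.
If the old pattern was correct, so is one of the new ones.

Let $h_0=\lceil\log_2(2/\theta)\rceil$.  After $h_0$ refinements of
the all-free pattern, each pattern $\sigma^0$ has at most $\theta n/2$
free terms.  For such a pattern, define
\begin{equation}
\label{eq:H}
H_i=\begin{cases}
G_i&\sigma^0_i=0\\
-G_i&\sigma^0_i=1\\
0&\sigma^0_i=*
\end{cases}
\end{equation}
These vectors are $\theta/2$-spread, so Lemma~\ref{lem:walk} gives a
walk $P_0,\ldots,P_m$ and a depth $\rho$.  Each step is a rank-one
matrix, say $P_j-P_{j-1}=\tilde v_j\tilde u_j\tr$.  Collect the
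factors as columns, in reverse order:
\[
\tilde V=(\tilde v_m,\ldots,\tilde v_1)\qquad
\tilde U=(\tilde u_m,\ldots,\tilde u_1)
\]

Next, let $K=12kD2^{D+k}$, and let $h_1\geq h_0$ be the least integer
with $n2^{-h_1}\leq\rho/K$.  Then
\begin{equation}
\label{eq:h1}
2^{h_1}=O(n^\gamma)
\end{equation}
After $h_1-h_0$ more refinements, each pattern $\sigma$ has at most
$\rho/K$ free terms.  For $z\in\Re^k$ and $\tau\in\Re^m$, define
\begin{equation}
\label{eq:Psi}
\Psi(z,\tau)=\begin{pmatrix}
A\big[F_\sigma(Qz)+\tilde V(\tilde U\tr Qz-\tau)\big]\\[.5ex]
\tau-\tilde U\tr Qz
\end{pmatrix}
\end{equation}
where $A$ and $Q$ are invertible $k\times k$ matrices that we choose
in the next section.  The roots $(z,\tau)$ of $\Psi$ correspond
one-to-one to the roots $w=Qz$ of $F_\sigma$.  Fig.~\ref{fig:alg} puts
the steps together.

\begin{figure}
\begin{flushleft}
\rule[1ex]{\columnwidth}{0.5pt}
In: $U,V,q$ with $I+UV\tr$ a P-matrix; $\gamma\in(0,1)$.\\
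Out: the solution $x,y$ of the LCP.
\end{flushleft}
\begin{enumerate}
\setlength{\itemsep}{.5ex}
\setlength{\parskip}{0pt}
\item Split the terms of $F$ by Lemma~\ref{lem:split}, and find a
  spanner of the $G_i$.
\item Refine the all-free pattern $h_0$ times.
\item For each resulting $\sigma^0$, find a walk for the
  vectors~(\ref{eq:H}) by Lemma~\ref{lem:walk}.
\item Refine each $\sigma^0$ another $h_1-h_0$ times.
\item For each resulting $\sigma$, build the map~(\ref{eq:Psi}), find
  its root $(z,\tau)$ by Lemma~\ref{lem:search}, and set $w=Qz$.
\item When some $w$ has $F(w)=0$, return~(\ref{eq:recover}).
\end{enumerate}
\rule[2ex]{\columnwidth}{0.5pt}
\vspace{-3ex}
\caption{Solving a low-rank P-matrix LCP.}
\label{fig:alg}
\end{figure}

\section{Proof of correctness}
\label{sec:proof}

We must check that Lemma~\ref{lem:search} applies to $\Psi$, whether
or not the pattern is correct.  The walk will take care of the leading
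minors of order greater than $k$.  For the first $k$ minors we use the
following theorem of Rump~\cite[Thm.~5.5]{rump}, which Ma et
al.~\cite{ma-vegh-vladu} recently applied to interior-point methods
for LCPs.

\begin{lemma}[Rump]
\label{lem:rump}
Let $\Gamma$ be a real square matrix.  Suppose that, for every vector
$t$ with entries $\pm1$, all real eigenvalues of $\diag(t)\Gamma$ lie
in $[-1,1]$.  Then, for any $r\geq 1$ distinct indices
$a_1,\ldots,a_r$,
\[
|\Gamma_{a_1a_2}\Gamma_{a_2a_3}\cdots\Gamma_{a_ra_1}|
\leq(3+2\sqrt2)^r
\]
\end{lemma}

\begin{theorem}
\label{thm:border}
Let $\sigma^0$ be any pattern with at most $\theta n/2$ free terms,
and let $P_0,\ldots,P_m$ and $\rho$ be its walk and depth.  Let
$\sigma$ extend $\sigma^0$ and have at most $\rho/K$ free terms.  Then
there are $A$ and $Q$ for which the map~(\ref{eq:Psi}) has a set $\cS$
as required in Lemma~\ref{lem:search}.  We can find them in $O(1)$
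operations, given the walk, a spanner of the $G_i$, and the sum
$\sum_{\sigma_i=1}G_i$.
\end{theorem}

\begin{proofof}{Thm.~\ref{thm:border}}
Suppose $s$ extends $\sigma$, and $X=\sum_ic_iH_i$ with $c\in[0,1]^n$.
By~(\ref{eq:H}) we have $J(s)+X=J(s')$, where $s'_i$ is $c_i$,
$1-c_i$, or $s_i$ according as $\sigma^0_i$ is $0$, $1$, or $*$.
So~(\ref{eq:pos}) gives
\begin{equation}
\label{eq:room}
\det(J(s)+X)>0\quad\text{for all }X\in\cH
\end{equation}
Define
\[
C=I+\sum_{\sigma_i=1}G_i+P_m
\]
Since $P_m+\rho\cB\subseteq\cH$, we have in particular
\begin{equation}
\label{eq:ball}
\det(C+X)>0\quad\text{for all }X\in\rho\cB
\end{equation}

\emph{Choice of $A$ and $Q$.}  Write the spanner of the $G_i$ as
$\hat v_a\hat u_a\tr$ for $a=1,\ldots,D$, and define
\[
p_b=\tfrac{\rho}{D}\,C^{-1}\hat v_b\qquad
\Gamma_{ab}=\hat u_a\tr p_b
\]
For $t\in[-1,1]^D$, the matrix
$X=\frac\rho D\sum_at_a\hat v_a\hat u_a\tr$ lies in $\rho\cB$.  So,
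by~(\ref{eq:ball}),
\[
\det(I+\diag(t)\Gamma)=\det(C+X)/\det C>0
\]
If $\diag(t)\Gamma$ had a real eigenvalue $\mu$ with $|\mu|>1$, this
determinant would vanish at $-t/\mu$.  So Lemma~\ref{lem:rump} applies
to $\Gamma$.

Give each arc $(a,b)$ on the vertices $1,\ldots,D$ the weight
$|\Gamma_{ab}|/6$.  Since $3+2\sqrt2<6$, the product of the weights
around any cycle is less than 1.  Let $d_a\geq 1$ be the largest
product of weights along a directed path starting at $a$, counting the
empty path as 1.  Allowing repeated vertices would not increase this
maximum, so $|\Gamma_{ab}|d_b\leq 6d_a$.  Replace $\hat u_a$ by
$\hat u_a/d_a$, and $\hat v_a,p_a$ by $d_a\hat v_a,d_ap_a$.  The
products $\hat v_a\hat u_a\tr$ stay the same, and now
\[
|\hat u_a\tr p_b|\leq 6\quad\text{for all }a,b
\]

For the first columns of $Q$, take a spanner of $p_1,\ldots,p_D$.
Complete it to a basis of $\Re^k$, scaling the extra columns down
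until all entries of each $\hat u_a\tr Q$ are at most 6 in absolute
value.  The entries of each $Q^{-1}p_a$ are at most $2^k$ in absolute
value.  Set $A=Q^{-1}C^{-1}$.  Then
\[
A\,\hat v_a\hat u_a\tr Q=\tfrac D\rho\,(Q^{-1}p_a)(\hat u_a\tr Q)
\]
has entries bounded by $6D2^k/\rho$.  By the spanner property, every
$AG_iQ$ has entries bounded by
\begin{equation}
\label{eq:small}
6D2^{D+k}/\rho=K/(2k\rho)
\end{equation}

\emph{The leading minors.}  Note that $\tilde V\tilde U\tr=P_m$.  So,
by~(\ref{eq:secant}) for $F_\sigma$, we can take $\cS$ to be the
compact set of matrices
\[
S(s)=\begin{pmatrix}
A(J(s)+P_m)Q&-A\tilde V\\
-\tilde U\tr Q&I
\end{pmatrix}
\]
where $s$ extends $\sigma$.  The upper left block is $I+E$, where
\[
E=\sum_{\sigma_i=*}s_i\,AG_iQ
\]
There are at most $\rho/K$ summands, so by~(\ref{eq:small}) the
entries of $E$ are bounded by $1/(2k)$.  Therefore $I+E$ is strictly
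diagonally dominant with a positive diagonal, and the first $k$
leading minors are positive.

Now consider the leading minor of order $k+m-j$, for $0\leq j<m$.  It
involves the steps $m,\ldots,j+1$ of the walk.  Taking the Schur
complement of its identity block removes exactly these steps from
$P_m$, so the minor equals
\[
\det\big(A(J(s)+P_j)Q\big)=\frac{\det(J(s)+P_j)}{\det C}
\]
This is positive by~(\ref{eq:room}), since $P_j\in\cH$.
\end{proofof}

So, for every $\sigma$, step 5 finds the unique root of $F_\sigma$.
At least one $\sigma$ is correct, and its root is $w^*$.
By~(\ref{eq:h1}) there are at most $3^{c_0h_1}=O(n^{2c_0\gamma})$
patterns, and each costs $n\log^{O(1)}n$ operations.  Since $c_0$ does
not depend on $\gamma$, a small enough $\gamma$ already gives a
running time of $O(n^{1+\epsilon})$ for any fixed $\epsilon>0$.

\section{Sharing work among guesses}
\label{sec:fast}

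Almost all of this time goes into evaluating sums of the same $n$
terms.  We now preprocess the terms so that each guess takes sublinear
time.  The data structure is a crude partition tree, of the kind used
in range searching~\cite{matousek}, and Lemma~\ref{lem:halve} is all
we need to build it.

Each node of the tree holds a set of terms, and the root holds them
all.  At a node, we run the procedure of Lemma~\ref{lem:halve} on the
node's forms for every sequence of answers.  We call the queries that
occur the node's \emph{tests}.  Two terms go to the same child if they
get the same announcement ($+$, $0$, $-$, or none) in every run.  So a
node has $O(1)$ tests and at most $b=4^{3^{c_0}}$ children.  Each node
also stores the affine map $\sum v_i\ell_i(w)$, summed over its terms.
Building one level takes $O(n)$ operations.

Suppose we assign arbitrary signs to the tests at depths less than
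$h$.  This selects one run at each such node, and we can
\emph{descend} from the root: freeze the children that get an
announcement, visit the other children, and stop at depth $h$.  The
descent takes $O(b^h)$ operations.  It yields a pattern with at most
$n2^{-h}$ free terms, represented by a list of nodes.  Descending
further extends the pattern.  If the signs are those at a point $w$,
each frozen term satisfies $\sigma_i\ell_i(w)=\ell_i(w)_+$.

Now fix
\[
\delta=\frac1{1+\log_2b}\qquad\gamma=\frac{\delta^2}{4c_0}
\]
and build the tree to depth $h_2=\max(h_1,\lceil\delta\log_2n\rceil)$.
By~(\ref{eq:h1}) we have $h_2=\delta\log_2n+O(1)$.  So the tree costs
$O(n\log n)$ operations, and
\begin{equation}
\label{eq:width}
b^{h_2}+n2^{-h_2}=O(n^{1-\delta})
\end{equation}

\emph{Guessing.}  We use the tree in place of steps 2 and 4.  There
are $p=O(b^{h_1})=O(n^{\gamma/\delta})$ tests at depths less than
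$h_1$.  Applying Lemma~\ref{lem:halve} to these tests
$\lfloor\log_2p\rfloor+1$ times gives signs to all of them.  By trying
all answers we get at most
\[
(2p)^{2c_0}=O(n^{\delta/2})
\]
sign assignments, at $O(p)$ operations each, and one of them gives the
signs at $w^*$.  For each assignment, let $\sigma^0$ and $\sigma$ be
the patterns found by descending to depths $h_0$ and $h_1$.  They meet
the conditions of Thm.~\ref{thm:border}, and one of the $\sigma$ is
correct.  Only $O(1)$ different patterns $\sigma^0$ can occur, so all
of the walks together cost $O(n\log n)$.  The stored maps give us
$\sum_{\sigma_i=1}G_i$ in $O(b^{h_1})$ operations.

\emph{Evaluating.}  Here is a program for $F_\sigma$ at an unknown
point $w$.  In the first round, query all tests in the tree.  Use the
answers to descend from the free nodes of $\sigma$ to depth $h_2$.  In
the second round, query the at most $n2^{-h_2}$ forms $\ell_i$ that
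remain.  Then add the identity map, the stored maps of the nodes
frozen at 1, and the remaining terms with positive sign.
By~(\ref{eq:width}), this program has width $O(n^{1-\delta})$ and
length 2.  Substituting $w=Qz$ gives a similar program for $\Psi$.
Descending from the root instead evaluates $F$, as needed in step 6.

Steps 5 and 6 therefore cost $n^{1-\delta}\log^{O(1)}n$ per guess, or
$n^{1-\delta/2}\log^{O(1)}n=O(n)$ for all guesses together.  This
completes the proof of our main result:

\begin{theorem}
\label{thm:main}
There are a computable function $f$ and a deterministic algorithm with
the following property.  Given $n\geq 2$, a diagonal matrix $\Lambda$,
matrices $U,V\in\Re^{n\times k}$, and $q\in\Re^n$, such that
$M=\Lambda+UV\tr$ is a P-matrix, the algorithm finds the exact
solution of~(\ref{eq:lcp}) in at most $f(k)\,n\log n$ arithmetic
operations and comparisons.
\end{theorem}

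The numbers involved also stay small:

\begin{lemma}
\label{lem:size}
Every number that the algorithm computes can be obtained by $O(1)$
arithmetic operations from input entries, integers of magnitude
$n^{O(1)}$, and entries of sums $\sum_i\alpha_iG_i$ and
$\sum_i\alpha_iq_iv_i$ with $\alpha_i\in\{-1,0,1\}$.  For rational
input of total length $L$, every such number has $O(L)$ bits.
\end{lemma}

So the algorithm is strongly polynomial for each $k$, and its bit
complexity is a function of $k$ times a fixed polynomial in $L$.

\section{Extensions and limits}
\label{sec:ext}

A monotone matrix may have principal minors equal to zero, so
Thm.~\ref{thm:main} does not yet cover all of Gordon's problems.  Both
classes lie in the class of \emph{sufficient} matrices.  By a theorem
of V\"aliaho~\cite{valiaho}, these are the matrices for which some
$\kappa\geq 0$ satisfies
\begin{equation}
\label{eq:suff}
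z\tr Mz\geq-4\kappa\sum_i\big(z_i(Mz)_i\big)_+\quad\forall z
\end{equation}
The least such $\kappa$ is the handicap.  We handle these matrices by
adding an infinitesimal multiple of $I$.

\begin{theorem}
\label{thm:suff}
If $M=\Lambda+UV\tr$ is sufficient, then in $O(n\log n)$ operations we
can solve~(\ref{eq:lcp}) exactly or determine that it has no solution.
The constant depends only on $k$, and not on the handicap.
\end{theorem}

Nor do we need to be told the decomposition~(\ref{eq:form}).  If one
exists, every submatrix of $M$ that avoids the diagonal has rank at
most $k$, and this property is enough:

\begin{lemma}
\label{lem:factor}
Suppose every submatrix of $M$ with disjoint row and column sets has
rank at most $k$.  Then in $O(n^2)$ operations we can write $M$ as a
diagonal matrix plus a factored matrix of rank at most $3k$.
\end{lemma}

So, when such a P-matrix or sufficient matrix is given entry by entry,
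we solve the LCP in time linear in the size of the input.

On the other hand, low rank alone is not enough, and it is essential
that our algorithm never tries to verify~(\ref{eq:pos}).  (Froese et
al.~\cite{froese} prove related hardness results for zonotopes and
ReLU networks.)

\begin{theorem}
\label{thm:hard}
For rational $M=I+UV\tr$, with $k$ as the parameter, it is W[1]-hard
to decide (a) whether~(\ref{eq:lcp}) has a solution, and (b) whether
$M$ fails to be a P-matrix.
\end{theorem}

Unless FPT $=$ W[1], then, solving a low-rank P-matrix LCP is easier
than recognizing one.  We leave open whether the factor $\log n$ can
be removed from Thm.~\ref{thm:main}, and whether $f$ can be made
singly exponential.

\appendix

\section{Proofs of Lemmas}

\begin{proofof}{Lemma~\ref{lem:normal}}
Let $B=\{i:\Lambda_{ii}\leq 0\}$.  The principal submatrix of $UV\tr$
on $B$ is $M_{BB}-\Lambda_{BB}$, a P-matrix plus a nonnegative
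diagonal matrix.  Expanding in the diagonal entries shows that its
determinant is at least $\det M_{BB}>0$.  Its rank is at most $k$, so
$|B|\leq k$.  For each $i\in B$, append the column
$(\Lambda_{ii}-1)e_i$ to $U$ and the column $e_i$ to $V$, and reset
$\Lambda_{ii}$ to 1.  Now $\Lambda$ has a positive diagonal.
Multiplying $M$ and $q$ on the left by $\Lambda^{-1}$ preserves the
P-matrix property and only rescales $y$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:spanner}}
Work in the span of $X$.  For $a=1,\ldots,d$, choose a nonzero
functional $\phi_a$ that vanishes on $x_1,\ldots,x_{a-1}$, and let
$x_a$ maximize $|\phi_a|$ over $X$.  Then $\phi_a(x_a)\neq0$, so the
$x_a$ form a basis.  Let $x=\sum_ac_ax_a$ be in $X$.  Applying
$\phi_a$ and dividing by $\phi_a(x_a)$ gives
\[
|c_a|\leq 1+\sum_{e>a}|c_e|
\]
By downward induction $|c_a|\leq2^{d-a}$, and these bounds sum to less
than $2^d$.
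\end{proofof}

\begin{proofof}{Lemma~\ref{lem:split}}
Let $\cZ=\sum_i[-1,1]G_i$.  The point $\sum_i\sign(\phi(G_i))G_i$
maximizes $|\phi|$ over $\cZ$.  So in $O(n)$ operations we can find a
spanner $Z_1,\ldots,Z_D$ of $\cZ$.  Use the basis $Z_a/n$, with
coordinate functionals $\chi_a$.  Since $\cZ$ is convex and symmetric,
it contains $\frac nD\cB$.  By the proof of Lemma~\ref{lem:spanner},
\[
\sum_i|\chi_a(G_i)|=\max_{\cZ}\chi_a\leq n2^{D-a}
\]
So $\sum_i\|G_i\|\leq n(2^D-1)$.  Let $m_i$ be the least integer
greater than $\|G_i\|$, found by counting.  Replace term $i$ by $m_i$
copies, each with $v_i/m_i$ in place of $v_i$.  The number of terms
becomes $n'\leq n2^D$, each new matrix has norm at most 1, and $\cZ$
is unchanged.  Finally, $n/D\geq n'/(D2^D)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:search}}
We show the following by induction on $j=0,\ldots,d$.  For each
$\xi\in\Re^{d-j}$, there is exactly one point $\zeta^j(\xi)$ whose
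last $d-j$ coordinates are $\xi$ and at which $\Psi_1,\ldots,\Psi_j$
vanish.  Moreover, the map
\[
\xi\mapsto\big(\zeta^j(\xi),\Psi(\zeta^j(\xi))\big)
\]
has a program $\Pi_j$ of width $N$ and length $r_j=\log^{O(1)}N$.  The
case $j=0$ is our hypothesis.  The case $j=d$ is the lemma, since the
queries of $\Pi_d$ are just numbers.

Assume the claim for some $j<d$.  For $t\in\Re$ and
$\xi\in\Re^{d-j-1}$, let
\[
\psi(t,\xi)=\Psi_{j+1}(\zeta^j(t,\xi))
\]
Take $t\neq t'$, and let $S\in\cS$ be the matrix for the points
$\zeta^j(t,\xi)$ and $\zeta^j(t',\xi)$.  These points differ only in
their first $j+1$ coordinates, and their images agree in the first
$j$.  Writing $S_{[j]}$ for the leading $j\times j$ block, Cramer's
rule gives
\[
\frac{\psi(t,\xi)-\psi(t',\xi)}{t-t'}
=\frac{\det S_{[j+1]}}{\det S_{[j]}}
\]
By compactness these ratios lie in a closed bounded subinterval of
$(0,\infty)$.  So $\psi(\cdot,\xi)$ is an increasing bijection of
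$\Re$.  Its unique root $t^*(\xi)$ defines $\zeta^{j+1}(\xi)$.

It remains to build $\Pi_{j+1}$.  We can \emph{compare} $t^*(\xi)$
with any affine form $\alpha(\xi)$ in $r_j+1$ rounds.  To do so, run
$\Pi_j$ at $(\alpha(\xi),\xi)$, so that its queries and output become
affine in $\xi$, and then query the sign of the resulting expression
for $\psi$.  If this sign is ever zero, the output of that run is what
we want, and we stop.

Now simulate $\Pi_j$ at the unknown point $(t^*(\xi),\xi)$.  Its
queries have the form $at+\beta(\xi)$.  Those with $a=0$ we ask
directly.  For the others we must compare $t^*(\xi)$ with the
thresholds $-\beta(\xi)/a$.  Sort the thresholds of the current batch
by their values at $\xi$, using Batcher's network~\cite{batcher}; this
takes $O(\log^2N)$ rounds of at most $N$ queries.  Then locate
$t^*(\xi)$ among them by binary search, with $O(\log N)$ comparisons.
This either finds a threshold equal to $t^*(\xi)$, and we stop, or
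shows that there is none and answers the whole batch.

Suppose the simulation finishes, and its output gives the expression
$at+\beta(\xi)$ for $\psi$.  No threshold was equal to $t^*(\xi)$, so
$\Pi_j$ gets the same answers at $(t,\xi)$ for all $t$ near
$t^*(\xi)$.  The expression is therefore valid for all such $t$.  So
$a>0$ and $t^*(\xi)=-\beta(\xi)/a$.  Substituting this into the output
of $\Pi_j$ gives the output of $\Pi_{j+1}$.  Its length is
\[
r_{j+1}=O\big(r_j(\log^2N+r_j\log N)\big)
\]
and it uses $O(Nr_{j+1})$ operations.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:halve}}
Treat affine forms in $w$ as linear forms in $\omega=(w,1)$.  We show
by induction that $34^{d-1}$ queries suffice for linear forms in $d$
variables.  For $d=1$, ask for the sign of the variable.  For
$d\geq2$, it is enough to settle $N/24$ of the forms using at most the
queries of two calls in dimension $d-1$.  Since $(23/24)^{17}<1/2$,
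doing this 17 times on the unsettled forms will then settle half.

If $N\leq2$, ask directly.  If at least half of the forms don't
involve $\omega_1$, one call on them settles $N/4$.  Otherwise take
the $N'>N/2$ forms that do involve $\omega_1$, and divide each by its
coefficient of $\omega_1$.  Find a median $\mu$ of their coefficients
of $\omega_2$ by linear-time selection, and take
$\omega_1+\mu\omega_2$ as a new first variable.  We can now form
$\lfloor N'/2\rfloor\geq N/6$ disjoint pairs $(\alpha,\alpha')$, such
that the coefficient of $\omega_2$ is nonpositive in $\alpha$ and
nonnegative in $\alpha'$.

For each pair, $\beta=\alpha'-\alpha$ doesn't involve the first
variable.  For some $t\in[0,1]$, the form $\beta'=\alpha+t\beta$
doesn't involve the second.  One call settles half of the forms
$\beta$.  A second call, on their partners $\beta'$, leaves at least
$N/24$ pairs with both signs settled.  Now
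\[
\alpha=\beta'-t\beta\qquad\alpha'=\beta'+(1-t)\beta
\]
In at least one of these two sums, the summands do not have opposite
signs.  Their signs then determine the sign of that sum, which we
announce.  None of these counts depends on the answers being truthful.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:size}}
Call a number \emph{simple} if it has the stated form.  The result of
$O(1)$ operations on simple numbers is simple.  We go through the
algorithm.

A spanner consists of $O(1)$ elements of its set, and the functionals
used to find it are computed from those elements.  In
Lemma~\ref{lem:split} the elements are signed sums of the $G_i$, and
the $m_i$ are integers.  In Lemma~\ref{lem:walk} there are $O(1)$
phases; $\lambda$, $\rho_t$, and the grid come from integers, and the
means $\bar E_a$ are never computed.  In Lemma~\ref{lem:halve} the
recursion has constant depth, and each new form comes from $O(1)$
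forms one level up.  Every node of the tree starts afresh from the
$\ell_i$, and every repetition starts afresh from the unsettled input
forms, so nothing accumulates.  The stored maps, and the partial sums
formed while evaluating $F_\sigma$, are sums of the stated kind.
Thm.~\ref{thm:border} uses $O(1)$ operations.  In
Lemma~\ref{lem:search}, each query or output of $\Pi_{j+1}$ comes from
$O(1)$ queries or outputs of $\Pi_j$, and there are $O(1)$ levels.
Finally, step 6 evaluates simple forms at a simple point.

For the bit bound, note that the sums have a common denominator made
of $O(1)$ copies of each input numerator and denominator, times
$\prod_im_i\leq2^{O(n)}$.  So they have $O(L)$ bits, and the same
holds for every simple number in lowest terms.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:factor}}
Start with $R=M$ and empty index sets $B,B'$.  While there are
$i\neq j$ outside $B\cup B'$ with $R_{ij}\neq0$, subtract the rank-one
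matrix $R_{\cdot j}R_{i\cdot}/R_{ij}$ from $R$, and add $i$ to $B$ and
$j$ to $B'$.  This is Gaussian elimination, so $M_{BB'}$ stays
nonsingular.  Since $B$ and $B'$ are disjoint, we stop after at most
$k$ steps.  At that point $R$ vanishes on the rows in $B$ and the
columns in $B'$, and its principal submatrix outside $B\cup B'$ is
diagonal.  So its nonzero off-diagonal entries lie in the rows in $B'$
or the columns in $B$, and they form a matrix of rank at most $2k$.
\end{proofof}

\section{Proofs for Section~\ref{sec:ext}}

\begin{proofof}{Thm.~\ref{thm:suff}}
Condition~(\ref{eq:suff}) bounds the total size of the negative
products $z_i(Mz)_i$ by a constant times the total of the positive
ones.  So it survives positive row scaling, with a different $\kappa$,
and we may assume $\Lambda_{ii}\in\{-1,0,1\}$.  Sufficient matrices
have nonnegative principal minors~\cite{kmny}.  So $M+\epsilon I$ is a
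P-matrix for every $\epsilon>0$.

Run the algorithm of Thm.~\ref{thm:main} on $M+\epsilon I$, treating
$\epsilon$ as an indeterminate, and deciding each comparison by its
outcome for all small $\epsilon>0$.  Any finite part of this run
agrees with the real run for small $\epsilon$.  So it stops after
$O(n\log n)$ steps, with rational functions $x(\epsilon),y(\epsilon)$
that solve the perturbed LCP for all small $\epsilon>0$.

After Lemma~\ref{lem:normal}, the $v_i$ are constant, and the entries
of $u_i$ and $q_i$ are polynomials of bounded degree divided by
$\epsilon(1+\epsilon)$.  The same is then true of the sums in
Lemma~\ref{lem:size}.  So every rational function in the run has
bounded degree in lowest terms, and each step costs $O(1)$ real
operations.

If $x(\epsilon)$ stays bounded as $\epsilon\to0$, it has a limit,
which we can read off and which solves~(\ref{eq:lcp}).  We claim that
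otherwise there is no solution.  Suppose $x^*,y^*$ is one, and write
$x=x(\epsilon)$, $y=y(\epsilon)$, and $z=x-x^*$.  Then
$Mz=y-y^*-\epsilon x$, and complementarity gives
$z_i(y_i-y_i^*)\leq0$.  So
\[
z_i(Mz)_i\leq-\epsilon x_iz_i\leq\epsilon(x_i^*)^2/4
\]
Use the first bound on the left of~(\ref{eq:suff}) and the second on
the right.  We get $x\tr(x-x^*)\leq\kappa\|x^*\|_2^2$, so $x$ is
bounded independently of $\epsilon$.
\end{proofof}

\begin{proofof}{Thm.~\ref{thm:hard}}
We reduce from $k$-SUM, which is W[1]-hard (see~\cite{alw}): given
finite sets of integers $Y_1,\ldots,Y_k$, is there an $a$ in
$Y=Y_1\times\cdots\times Y_k$ with $\one\tr a=0$?

(a) Let $F_j(w)=\mathrm{dist}(w_j,Y_j)+|\one\tr w|$.  The roots of $F$
are the solutions of the $k$-SUM instance.  A continuous piecewise
linear function of one variable $t$ is a linear combination of $1$,
$t_+$, $(-t)_+$, and one function $(t-t_0)_+$ for each breakpoint
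$t_0$.  So $F$ has the form~(\ref{eq:F}), with a number of terms
linear in $\sum_j|Y_j|$.  The correspondence~(\ref{eq:recover})
between roots and LCP solutions holds for any $U$ and $V$.

(b) Let $\pi(a)=\frac{k+1}2\|a\|_2^2$.  For each $j$, and each pair
$t<t'$ of consecutive elements of $Y_j$, form the vector
\[
g=\big((t'-t)e_j,\ \tfrac{k+1}2(t'^2-t^2)\big)\in\Re^{k+1}
\]
Let $a^0_j=\min Y_j$, and let $\cZ=(a^0,\pi(a^0))+\sum_g[0,1]g$.  For
each $j$ these segments are consecutive chords of a parabola, and the
lowest way to reach a given $a_j$ is to use them in order.  So every
$(a,c)\in\cZ$ has $c\geq\pi(a)$, and $(a,\pi(a))\in\cZ$ exactly when
$a\in Y$.

The matrix $\Sigma=(k+1)I-\one\one\tr$ is positive definite.  For
$(a,c)$ and $(a',c')$ in $\cZ$, let
\[
X=\begin{pmatrix}\Sigma^{-1}&a'\\ a\tr&c+c'\end{pmatrix}
\]
Using Cauchy--Schwarz in the last step,
\begin{align*}
\det\Sigma\,\det X&=c+c'-a\tr\Sigma a'\\
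&\geq\pi(a-a')+(\one\tr a)(\one\tr a')\\
&\geq\tfrac12(\one\tr a)^2+\tfrac12(\one\tr a')^2
\end{align*}
So $\det X\geq0$, and equality forces $a\in Y$ and $\one\tr a=0$.
Conversely, such an $a$ gives $\det X=0$ when $a'=a$ and
$c=c'=\pi(a)$.

The matrices $X$ form a zonotope $X_0+\sum_i[0,1]X_i$, where each
$X_i$ is $e_{k+1}g\tr$ or $ge_{k+1}\tr$.  If $\det X_0=0$, then $a^0$
solves the instance, and we output a fixed matrix that is not a
P-matrix.  Otherwise, factor the rank-one matrices $X_0^{-1}X_i$ as
$v_iu_i\tr$, which defines $U$ and $V$ with $k+1$ columns.
By~(\ref{eq:pos}), $I+UV\tr$ fails to be a P-matrix exactly when the
$k$-SUM instance has a solution.
\end{proofof}

\end{document}
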